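# Choosing What to Unlearn: Near-Optimal Bias Mitigation over Large-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph unlearning can reduce the bias of a trained model by deleting well-chosen edges, nodes, and features. Existing methods choose them by scores, with no guarantee relative to the best choice. We show that the best fairness-utility trade-off within a broad class of removals can be matched in randomized polynomial time, provided that the algorithm may delete more edges than the optimum does. The result covers regularized logistic regression on linear graph convolutions of fixed depth, with retraining, any number of features, and Lipschitz versions of accuracy, statistical parity, and equal opportunity. It requires the minimum degree to exceed both a fixed fraction of the average degree and a constant that depends on the tolerance $\epsilon$. It then matches, within $\epsilon$, every removal that leaves each surviving node a fixed fraction of its edges. No generative model, expansion, or homophily is assumed. The proof shows that, for bounded Lipschitz message-passing computations of fixed length, every solution of a linear programming relaxation is approximately realized by a thinned subgraph. Extra deletions cannot be avoided in general: if every node must keep half of its edges, approximation is NP-hard already for a frozen one-hop model. They can be avoided on large-degree graphs with few large random-walk eigenvalues.

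## 1 Introduction

Machine unlearning updates a trained model so that it behaves as if part of its data had never been used [2, 3]. It was developed for deletion requests made by users. Kose, Mateos, and Shen [1] proposed a different use. Since graph structure can amplify bias [5], the owner of a graph model can choose the request, and unlearn the features, edges, and nodes responsible for unfair predictions.

Their research question has two parts: identify these components, and then unlearn them. For the first part, they rank features by correlation with the sensitive attribute, and edges and nodes by degree-based scores. These rules work well in their experiments. They leave open how much fairness removals can buy at a given utility, and whether such removals can be found efficiently.

Three couplings make this difficult. Deleting an undirected edge changes both endpoints, and may help one while harming the other. The change then spreads through several rounds of propagation. Finally, retraining changes the weights, and hence every prediction.

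We show that these couplings can be overcome by giving up control of the number of deleted edges. This is natural in bias mitigation, where the goals are fairness and utility and the request is the owner's to choose. A neighborhood average changes little when a large neighborhood is thinned. Nodes can therefore draw their intended representations independently, and afterwards keep only edges that make those representations correct. Our contributions are as follows (limitations are in Section 6):

**C1)** For bounded Lipschitz message-passing computations of fixed length, and degree bounds above a constant, we compute in polynomial time a constant-size list of removals that approximates every outcome attainable within those bounds. The listed subgraphs are thinner by a constant factor (Theorem 1).

**C2)** We deduce an additive approximation scheme for the fairness-utility trade-off of the models in [1], jointly over edges, nodes, and features, and including retraining. It holds for Lipschitz metrics, at fixed depth and regularization, against all removals with large and balanced degrees (Theorem 2).

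**C3)** We prove that approximation is NP-hard when thinning is forbidden, at any constant lower bound on the degrees. In the general setting of C1, the thinning factor has an essentially optimal dependence on the number of actions available to a node (Theorem 3).

**C4)** On large-degree graphs with at most $r$ large random-walk eigenvalues, and for messages without edge attributes, we avoid thinning at a cost exponential in $r$ (Theorem 4).

## 2 Preliminaries and Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $N$ nodes. Node $v$ has features $\mathbf x_v\in\mathbb R^F$ with $\|\mathbf x_v\|\le1$, a sensitive attribute $s_v\in\{0,1\}$, and possibly a label $y_v\in\{0,1\}$. The feature matrix is $\mathbf X$, and $d_H(v)$ is the degree of $v$ in an edge set $H$. All data are arbitrary.

**Removals.** A removal $R=(U,H,T)$ lists the surviving nodes $U$, the surviving edges $H$ among them, and the surviving features $T$. At most $k$ features may be removed. Only nodes in a given set $\mathcal V_0$ may be removed. We write $\mathbf I_T$ for the diagonal mask of $T$.

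Fix positive integers $b_v\le N$, called a *degree profile*, and put $B=\sum_vb_v$ and $\pi_v=b_v/B$. For a constant $\kappa\ge1$, a removal is *balanced* if
$$b_v/\kappa\le d_H(v)\le b_v\qquad\text{for all }v\in U.$$
The main case is $b_v=d_{\mathcal G}(v)$, where each surviving node keeps at least a $1/\kappa$ fraction of its edges. A constant profile instead describes all nearly regular subgraphs of a given degree.

**Fairness and Utility.** Let $\hat y_v$ be the real-valued score of node $v$ after a removal. A *statistic* is a quantity
$$S(R)=\frac1N\sum_{v\in U}f_v(\hat y_v),$$
where the given functions $f_v:\mathbb R\to[-1,1]$ are $\Lambda$-Lipschitz, with $\Lambda\ge1$.

Suppose a positive decision is made with probability $p(\hat y_v)$, where $p$ is Lipschitz, such as a sigmoid or a steep ramp. Take evaluation nodes that cannot be removed, with at least $N/\kappa$ of them in each group being compared. Then accuracy, the signed statistical parity gap, and the signed equal opportunity gap are each $\kappa$ times a statistic. The fraction of surviving nodes is also a statistic.

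**Problem Statement.**

> *If some balanced removal makes the retrained model fair and accurate, can we find in polynomial time a removal that does nearly as well?*

## 3 Related Work

**Unlearning and Fairness.** Certified removal was introduced in [2] and extended to graphs in [3]. Chen et al. [4] use influence functions to choose biased samples for unlearning. Kose et al. [1] treat graphs, and bound a linear parity gap in terms of feature correlations. We adopt their models and their three removal types. Neither selection method comes with an approximation guarantee.

**Fair Graph Editing.** FairDrop [6], EDITS [7], and subgraph filtering [8] modify a graph by sampling or learned weights. For centrality measures, recent work gives greedy rewiring methods [9] and inapproximability results [10].

**Optimal Selection.** The closest algorithmic results optimize a linear function of one PageRank vector over *directed* edges with local budgets [11, 12]. Each node there controls its own outgoing edges, which gives a Markov decision process, and the model weights are fixed. Results on influential subsets account for retraining, but concern sample deletion in tabular regression [13, 14]. We know of no earlier approximation scheme for selecting undirected edges of a general large-degree graph for a multi-hop model, even with frozen weights.

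**Borrowed Ideas.** Our linear program is a variant of the local polytope. Points of that polytope correspond to graph covers [15], which message passing cannot distinguish from the base graph [16]. Simulating a joint distribution by independent choices followed by rejection is familiar from protocols with inefficient detectors [17]. The new step is to realize the relaxation inside a *subgraph of the input*, and to include training and feature removal. We also use the guess-and-round method of [18] and subspace enumeration [19]. Theorem 4 extends the known tractability of constraint satisfaction on graphs of low threshold rank [20] to edge variables.

## 4 Selecting What to Unlearn

**Learning Environment.** Following [1], let $\mathbf P=(\mathbf D_H+\mathbf I)^{-1}(\mathbf A_H+\mathbf I)$, where $\mathbf A_H$ and $\mathbf D_H$ are the adjacency and degree matrices of $H$. Simple graph convolution (SGC) and generalized PageRank (GPR) use, respectively,
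$$\mathbf Z=\mathbf P^L\mathbf X\mathbf I_T,\qquad \mathbf Z=\tfrac1{L+1}[\mathbf X\mathbf I_T,\mathbf P\mathbf X\mathbf I_T,\dots,\mathbf P^L\mathbf X\mathbf I_T].$$
With the logistic loss $\ell$, the retrained weights and scores are
$$\mathbf w_R=\arg\min_{\mathbf w}\sum_{v\in\mathcal V_{tr}\cap U}\Big(\ell(\mathbf z_v^\top\mathbf w,y_v)+\frac\lambda2\|\mathbf w\|^2\Big),\qquad \hat y_v=\mathbf z_v^\top\mathbf w_R. \tag{1}$$

We analyze a larger class of computations. Each node chooses an *action* $\omega_v\in\Omega_v\subseteq\Omega$, where $|\Omega|=M$. For example, an action may say whether the node is removed. A *configuration at scale* $\sigma\in(0,1]$ is a triple $C=(\omega,H,T)$ with $H\subseteq\mathcal E$, $d_H(v)\le\sigma b_v$ for all $v$, and $|T|\ge F-k$.

A *pipeline* of length $K$ computes signals $h_1,\dots,h_K:\mathcal V\to[-1,1]$ in order. At step $j$, write $\mathbf h_v=(\omega_v,h_1(v),\dots,h_{j-1}(v))$. For any signal $h$, put $\mathbf g[h]=\sum_u\pi_uh(u)\mathbf x_u$. Each step has one of four forms:

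- **Local:** $h_j(v)=\phi_{j,v}(\mathbf h_v)$.
- **Message:** $h_j(v)=\dfrac1{\sigma b_v}\displaystyle\sum_{u:\,uv\in H}\psi_{j,vu}(\mathbf h_v,\mathbf h_u)$.
- **Mean:** $h_j(v)=\sum_u\pi_uh_i(u)$ for some $i<j$.
- **Feature:** $h_j(v)=\mathbf x_v^\top\mathbf I_T\mathbf g_j$, where $\mathbf g_j$ is a given vector of norm at most one, or equals $\mathbf g[h_i]$ for some $i<j$.

The maps $\phi$ and $\psi$ take values in $[-1,1]$ and can be evaluated in polynomial time. They are $\Lambda$-Lipschitz in the signals for the maximum norm, and depend arbitrarily on the actions. The *outcome* of $C$ is the vector
$$\mathbf o(C)=\Big(\sum_v\pi_vh_j(v)\Big)_{j\le K}.$$
A neighborhood average is a ratio of two message steps, so the scale $\sigma$ cancels from it.

### 4.1 Node Feature Selection

Although there are exponentially many feature subsets, a constant number of them represent all the others.

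**Lemma 1.** *Let $\mathbf Y$ have $F$ columns and Frobenius norm at most one, and let $\eta\in(0,1)$. In time $c(\eta)$ times a polynomial in the size of $\mathbf Y$, one can list at most $c(\eta)$ feature sets, each of size at least $F-k$, with the following property. For every $T$ with $|T|\ge F-k$, some listed $T'$ satisfies*
$$\|\mathbf Y(\mathbf I_T-\mathbf I_{T'})\mathbf Y^\top\|_{\mathrm{op}}\le\eta .$$

The proof is in Appendix A. A pipeline depends on $T$ only through such a Gram matrix, so it suffices to try each listed set.

### 4.2 Structural Selection

For $\epsilon\in(0,1)$, define
$$\Theta=K\Lambda(3\Lambda)^K,\qquad \delta=\frac1{\lceil30\Theta/\epsilon\rceil},\qquad q=M\Big(\frac2\delta+1\Big)^K,\qquad\gamma=\frac\delta q. \tag{2}$$

**Theorem 1.** *Suppose $q/\delta^3\le b_v\le N$ for all $v$. For every graph, feature matrix, and pipeline, a randomized algorithm lists at most $c$ configurations at scale $\gamma$ with the following property. For every configuration $C$ at scale $1$, some listed $C'$ satisfies*
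$$\|\mathbf o(C')-\mathbf o(C)\|_\infty\le\epsilon.$$
*The list is always correct. The expected running time is $c\cdot\mathrm{poly}(N,F)$, where $c$ depends only on $K,\Lambda,M,\epsilon$.*

We describe the central step here and give the full proof in Appendix A. Let $\Gamma=\delta\mathbb Z\cap[-1,1]$ and $\tau=3\Lambda\delta$. A *state* $a=(\omega,a_1,\dots,a_K)\in\Omega\times\Gamma^K$ specifies a node's action and its intended signal values. There are $q$ states.

The linear program has a probability distribution $\mu_v$ on states for each node. For each ordered edge it has variables $\nu_{vu}(a,a')$, representing the event that the edge survives and its endpoints have states $a,a'$. Its main constraints are
$$0\le\nu_{vu}(a,a')=\nu_{uv}(a',a)\le\mu_v(a), \tag{3}$$
$$\sum_{u,a'}\nu_{vu}(a,a')\le b_v\mu_v(a), \tag{4}$$
$$\Big|\sum_{u,a'}\nu_{vu}(a,a')\,\psi_{j,vu}(a,a')-a_jb_v\mu_v(a)\Big|\le\tau b_v\mu_v(a), \tag{5}$$
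where (5) is imposed for every message step $j$. These constraints are only local. In general, no distribution over configurations at scale $1$ has these marginals.

To round a solution, draw the states $a_v\sim\mu_v$ independently. Then keep each edge $uv$ independently with probability
$$\min\Big\{1,\ \gamma\,\frac{\nu_{vu}(a_v,a_u)}{\mu_v(a_v)\,\mu_u(a_u)}\Big\}. \tag{6}$$
Unless $v$ draws a very unlikely state, the denominator cancels the sampling distribution of its neighbors exactly. In expectation, $v$ sees the neighborhood prescribed by the linear program, thinned by $\gamma$. Constraint (5) then makes its intended signals nearly correct at all layers simultaneously.

The same argument shows that thinning makes the attainable outcomes approximately convex.

**Corollary 1.** *In Theorem 1, suppose that the pipeline has only local and message steps. Then every point in the convex hull of the scale-$1$ outcomes is within $\epsilon$ of a listed outcome.*

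This is the case of frozen weights and a fixed feature set. Suppose one configuration favors group $0$, another favors group $1$, and both have high utility. Then a single thinned configuration has nearly zero gap and high utility.

### 4.3 Bias Mitigation with Retraining

The optimality conditions of (1) can be checked by a short pipeline. This answers the question in Section 2. The proof is in Appendix B.

**Theorem 2.** *Fix $L,\lambda,\kappa,\Lambda$ and a number $J$ of statistics. Consider SGC or GPR with retraining as in (1). For every $\epsilon\in(0,1)$ there is a threshold $b_0$, polynomial in $1/\epsilon$ and independent of $N,F,k$, such that the following holds. Suppose*
$$\max\{b_0,\ B/(\kappa N)\}\le b_v\le N\ \text{ for all }v,\qquad|\mathcal V_{tr}\setminus\mathcal V_0|\ge N/\kappa.$$
*Then one can list at most $c$ removals, in expected time $c\cdot\mathrm{poly}(N,F)$, so that for every balanced removal $R$ some listed $R'$ satisfies*
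$$|S_i(R')-S_i(R)|\le\epsilon,\qquad i=1,\dots,J.$$
*Each side is evaluated with its own retrained weights. The constant $c$ depends only on the fixed parameters and $\epsilon$. Listed removals respect the feature budget $k$ and the removable set $\mathcal V_0$, but need not be balanced. The same holds with weights frozen at any vector of norm at most $1/\lambda$.*

In particular, suppose some balanced removal has accuracy at least $a$, with gaps $\Delta_{SP}\le t_1$ and $\Delta_{EO}\le t_2$. Evaluating the list finds a removal that meets all three targets within $\kappa\epsilon$. If none does, the algorithm has certified that no balanced removal meets the targets.

**Remark 1 (Hard Decisions).** One can include statistics for two ramps that bracket a threshold rule. Each group's hard decision rate under $R'$ then differs from its rate under $R$ by at most $\kappa\epsilon$, plus the fraction of that group whose scores under $R$ lie within the ramps.

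**Remark 2 (Nonlinear Models).** Theorem 1 does not use convexity of training. It applies to smooth graph neural networks (GNNs) of fixed depth and width, trained by a fixed number of full-batch gradient steps, when mean aggregation has a floor on its denominator. Appendix B gives the precise model and the encoding.

**Remark 3 (Certified Removal).** Selection for (1) uses only the data and fresh randomness. It is independent of any noise added to certify training. A mechanism that certifies a fixed request therefore also certifies the selected one. An example is optimization to a prescribed tolerance followed by output noise [23]. We do not claim that one Newton step suffices.

## 5 Edge Budgets

Theorem 2 gives up control of the number of deleted edges. The next result shows that some such concession is necessary. Its proof is in Appendix C.

**Theorem 3.** *Both statements hold on graphs whose minimum degree exceeds any prescribed constant.*

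*(a) There are constants $\epsilon_0>0$ and $\Lambda$ for which it is NP-hard to approximate, within $\epsilon_0$, the least statistical parity gap over subgraphs in which every node keeps at least half of its edges. This holds for a frozen one-hop GPR model with two features and $\Lambda$-Lipschitz decisions, on graphs whose degrees differ by a factor of at most six.*

*(b) Fix $K=\Lambda=1$ and $\epsilon=1/4$, so that Theorem 1 gives $\gamma=\Omega(1/M)$. For every $\eta>0$ there are arbitrarily large $M$ for which no expected polynomial-time algorithm achieves its guarantee with $\gamma\ge M^{-1+\eta}$, unless $\mathrm{NP}=\mathrm{ZPP}$.*

A spectral assumption removes the need for thinning. The proof is in Appendix D.

**Theorem 4.** *Let $b_v=d_{\mathcal G}(v)$, and suppose that the message functions do not depend on the edge. There is $\tau_0=\tau_0(K,\Lambda,M,\epsilon)>0$ with the following property. Suppose that the minimum degree is at least $\tau_0^{-2}$, and that $\mathbf D_{\mathcal G}^{-1}\mathbf A_{\mathcal G}$ has at most $r$ eigenvalues of absolute value above $\tau_0$. Then a list with the approximation guarantee of Theorem 1 can be computed at scale $1$. Its size is at most $c^r$ and the expected time is $c^r\mathrm{poly}(N,F)$, where $c$ depends only on $K,\Lambda,M,\epsilon$.*

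The fraction of surviving edges is the outcome of a message step. Theorem 4 therefore also matches edge budgets within $\epsilon|\mathcal E|$. Its assumption on messages holds for the pipeline used in Theorem 2.

## 6 Conclusions and Limitations

For fixed-depth models and Lipschitz metrics, the best fairness-utility trade-off among removals with large, balanced degrees can be matched in polynomial time. This includes the effects of undirected edges, multi-hop propagation, feature removal, and retraining. The method lets each node draw a state, and then keeps edges according to the states of their endpoints. The worst-case computational obstacle in this setting is the edge budget.

**Limitations.** The constants are very large, and the degree threshold far exceeds the degrees of common benchmarks. The result establishes tractability and is not a practical algorithm. The output keeps only a small constant fraction of the allowed edges. Theorem 2 does not compare against removals that nearly isolate surviving nodes. Finally, all metrics refer to the supplied graph and the supplied labels or label estimates. We prove nothing about unseen labels.

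## A Proof of Theorem 1

We first prove Lemma 1 and a stability lemma.

**Proof of Lemma 1.** Put $\beta=\eta/11$. Let $\boldsymbol\Pi$ project onto the top $\lceil\beta^{-2}\rceil$ left singular vectors of $\mathbf Y$, or onto its whole range if the rank is smaller. Then $\|(\mathbf I-\boldsymbol\Pi)\mathbf Y\|_{\mathrm{op}}\le\beta$. Replacing $\mathbf Y$ by $\boldsymbol\Pi\mathbf Y$ changes any $\mathbf Y\mathbf I_T\mathbf Y^\top$ by at most $2\beta$.

Write column $f$ of $\boldsymbol\Pi\mathbf Y$ as $\sqrt{p_f}$ times a unit vector, so that $\sum_fp_f\le1$. Assign that vector to its nearest point in a $\beta$-net $\{\mathbf n_1,\dots,\mathbf n_n\}$ of the unit sphere in the range of $\boldsymbol\Pi$. The size $n$ is bounded in terms of $\eta$. Round each $p_f$ down to a multiple of $\beta/F$. These changes cost at most $2\beta$ and $\beta$. Hence
$$\Big\|\mathbf Y\mathbf I_T\mathbf Y^\top-\sum_im_i(T)\mathbf n_i\mathbf n_i^\top\Big\|_{\mathrm{op}}\le5\beta,$$
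where $m_i(T)\in[0,1]$ is the rounded mass of the features in $T$ assigned to $\mathbf n_i$.

Split $[0,1]$ into intervals of length at most $\beta/n$. For each $i$ and each interval, knapsack dynamic programming finds a largest set of features assigned to $\mathbf n_i$ whose mass lies in that interval, if one exists. List all unions of one such set per $i$ that have at least $F-k$ elements. Given $T$, the union with the same intervals is at least as large as $T$, so it is listed. Its error is at most $5\beta+\beta+5\beta=\eta$. ∎

Now fix a configuration at any scale, and an array $(a_{v,j})\in[-1,1]^{\mathcal V\times K}$. Let $\hat a_{v,j}$ be the result of step $j$ when its input signals are taken from the array. The *defect* of that step is $D_j=\sum_v\pi_v|a_{v,j}-\hat a_{v,j}|$.

**Lemma 2.** *The true signals satisfy* $\sum_v\pi_v\max_j|h_j(v)-a_{v,j}|\le(3\Lambda)^K\sum_jD_j$.

**Proof of Lemma 2.** Let $e_j(v)=\max_{i\le j}|h_i(v)-a_{v,i}|$ and $E_j=\sum_v\pi_ve_j(v)$, with $e_0=0$. For a message step, the bound $d_H(v)\le\sigma b_v$ gives
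$$\sum_v\pi_v|h_j(v)-\hat a_{v,j}|\le\frac\Lambda{\sigma B}\sum_v\sum_{u:\,uv\in H}\big(e_{j-1}(v)+e_{j-1}(u)\big)\le2\Lambda E_{j-1}.$$
For the other steps, the left side is at most $\Lambda E_{j-1}$. Thus $E_j\le(1+2\Lambda)E_{j-1}+D_j$, and the claim follows by induction. ∎

**Proof of Theorem 1.**

*Step 1: Features.* Stack $\mathrm{diag}(\sqrt\pi)\mathbf X$ and the given vectors $\mathbf g_j^\top$ as rows, and divide by $\sqrt{K+1}$. The resulting matrix $\mathbf Y$ has Frobenius norm at most one. Apply Lemma 1 with $\eta=\delta/(K+1)$.

Every vector $\mathbf g$ used in a feature step equals $\sqrt{K+1}\,\mathbf Y^\top\boldsymbol\zeta$ for some $\|\boldsymbol\zeta\|\le1$. So, for the listed set $T'$ that represents $T$,
$$\sum_v\pi_v|\mathbf x_v^\top(\mathbf I_T-\mathbf I_{T'})\mathbf g|\le(K+1)\eta=\delta.$$
The signals of $(\omega,H,T)$ therefore have defects at most $\delta$ for $(\omega,H,T')$. By Lemma 2, replacing $T$ by $T'$ changes the outcome by at most $\Theta\delta$. We may now assume that $T$ is listed.

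*Step 2: Guesses.* Let $\mathbf e_1,\mathbf e_2,\dots$ be the top $\delta^{-2}$ right singular vectors of $\mathrm{diag}(\sqrt\pi)\mathbf X$, or all of them if there are fewer. Let $W$ be their span. All remaining singular values are at most $\delta$, so $\mathbf g[h]$ is within $\delta$ of $W$ whenever $|h|\le1$. Consequently, for $\mathbf c\in W$,
$$|\mathbf e_l^\top(\mathbf g[h]-\mathbf c)|\le\delta^2\text{ for all }l\quad\Longrightarrow\quad\|\mathbf g[h]-\mathbf c\|\le2\delta. \tag{7}$$

A *guess* consists of:

- a listed set $T$;
- a target outcome $\bar{\mathbf o}\in\Gamma^K$;
- for each feature step with $\mathbf g_j=\mathbf g[h_i]$, a vector $\mathbf c_j\in W$ whose coordinates in the basis $(\mathbf e_l)$ lie in $\delta^2\mathbb Z\cap[-1,1]$.

For the other feature steps, set $\mathbf c_j=\mathbf g_j$. The number of guesses is bounded independently of $N$ and $F$.

*Step 3: The linear program.* Given a guess, call a state $a$ *allowed at $v$* if its action is in $\Omega_v$ and, for every non-message step $j$, the value $a_j$ is within $\tau$ of
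$$\phi_{j,v}(a),\qquad\bar o_i,\qquad\text{or}\qquad\mathbf x_v^\top\mathbf I_T\mathbf c_j,$$
according as the step is a local step, a mean of $h_i$, or a feature step.

Require $\mu_v$ to be supported on allowed states, and impose (3)–(5). Writing $\bar a_j(v)=\sum_a\mu_v(a)a_j$, also impose
$$\Big|\sum_v\pi_v\bar a_j(v)-\bar o_j\Big|\le\delta,\qquad|\mathbf e_l^\top(\mathbf g[\bar a_i]-\mathbf c_j)|\le\delta^2. \tag{8}$$
The first constraint is for all $j$. The second is for all $l$ and all steps with $\mathbf g_j=\mathbf g[h_i]$. This linear program has polynomial size.

*Step 4: Every configuration gives a feasible guess.* Take $C$ at scale $1$ with $T$ listed. Round its signals to the nearest points of $\Gamma$, obtaining states $a_v$ with errors at most $\delta/2$. Round the means of these values to obtain $\bar{\mathbf o}$. Round the coordinates of $\mathbf g[a_{\cdot,i}]$ to obtain $\mathbf c_j$.

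Let $\mu_v$ be the point mass at $a_v$. Set $\nu_{vu}(a_v,a_u)=1$ for $uv\in H$, and set all other entries to zero. Constraints (3), (4), and (8) hold. Local and message steps have error at most $(1+\Lambda)\delta/2$. Mean steps have error at most $3\delta/2$. Feature steps have error at most $5\delta/2$, because nearest rounding gives $\|\mathbf g[a_{\cdot,i}]-\mathbf c_j\|\le3\delta/2$.

All these errors are below $\tau$, so the states are allowed and (5) holds. The slack also permits finite-precision coefficients. Moreover, $\|\mathbf o(C)-\bar{\mathbf o}\|_\infty\le\delta$.

*Step 5: Rounding the messages.* Take any feasible solution, and draw states and an edge set $H_0$ by (6). Condition on $a_v=a$. The pairs $(a_u,\mathbb 1\{uv\in H_0\})$ are then independent over the neighbors $u$ of $v$, and
$$\Pr[a_u=a',\ uv\in H_0\mid a_v=a]\le\gamma\,\frac{\nu_{vu}(a,a')}{\mu_v(a)}. \tag{9}$$
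If $\mu_v(a)\ge\gamma$, then (9) is an equality. Indeed, (3) gives $\nu_{vu}(a,a')\le\mu_u(a')$, so the second entry of the minimum in (6) is at most one.

By (4) and (9), the conditional expected degree of $v$ is at most $\gamma b_v$. The degree and each message sum therefore have conditional variance at most $\gamma b_v$. After division by $\gamma b_v\ge\delta^{-2}$, their standard deviations are at most $\delta$.

If $\mu_v(a)\ge\gamma$, constraint (5) puts the conditional mean of normalized message $j$ within $\tau$ of $a_j$. Otherwise, the conditional expected error is at most $2$. This second case has probability at most $q\gamma=\delta$. The expected defect of a message step on $H_0$ is thus at most $\tau+3\delta$.

To enforce the degree bounds, let each node of degree $d>\gamma b_v$ discard any $\lceil d-\gamma b_v\rceil$ of its edges. The expected number of discarded edges is at most
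$$\sum_v(\delta\gamma b_v+1)\le2\delta\gamma B.$$
Each discarded edge changes a defect by at most $2/(\gamma B)$. We obtain a configuration $C'$ at scale $\gamma$ whose expected message defects are at most $\tau+7\delta\le10\Lambda\delta$.

*Step 6: The remaining defects.* The bounds on $b_v$ give $\sum_v\pi_v^2\le\max_v\pi_v\le\delta^2$. By independence, each mean $\sum_v\pi_va_{v,i}$ and each vector $\mathbf g[a_{\cdot,i}]$ has expected distance at most $\delta$ from its expectation. The drawn states are allowed. Hence (7) and (8) bound the expected local, mean, and feature defects by $\tau$, $\tau+2\delta$, and $\tau+3\delta$.

Lemma 2 and (8) now give
$$\mathbb E\|\mathbf o(C')-\bar{\mathbf o}\|_\infty\le10\Theta\delta+2K\delta\le11\Theta\delta.$$
For each feasible guess, repeat the rounding until this distance is at most $22\Theta\delta$, and list the result. The distance is checked by running the pipeline. By Markov's inequality, the expected number of trials is at most two.

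Together with Steps 1 and 4, every scale-$1$ outcome is within $\Theta\delta+\delta+22\Theta\delta\le\epsilon$ of a listed outcome. ∎

**Proof of Corollary 1.** Without mean and feature steps, the allowed states and constraints (3)–(5) do not depend on the guess. Any convex combination of the solutions from Step 4 satisfies them. Choose $\bar{\mathbf o}$ by rounding the means of that combination. It is within $\delta$ of the corresponding combination of outcomes, and Steps 5 and 6 apply. ∎

## B Proof of Theorem 2

Here $c$ denotes constants depending only on $L,\lambda,\kappa,\Lambda,J$. Let $\epsilon'>0$ be small. Signals bounded by such constants can be rescaled into $[-1,1]$, at the cost of a constant increase in the pipeline's Lipschitz bound. We do this without further mention.

**Propagation.** Node $v$ chooses an action $(\alpha_v,r_v)$. The bit $\alpha_v$ indicates $v\in U$, and must equal one outside $\mathcal V_0$. The number $r_v$ lies on an $\epsilon'$-grid of $[-1,1]$ and represents a dual variable. A configuration defines the removal $R=(U,H[U],T)$, where $H[U]$ consists of the edges with both endpoints in $U$.

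Define
$$(\mathbf Qf)(v)=\frac1{\sigma b_v}\sum_{u:\,uv\in H}\alpha_v\alpha_uf(u),\qquad t=\mathbf Q\mathbf 1,\qquad\hat{\mathbf P}f=\frac{\mathbf Qf}{\max\{t,1/\kappa\}}.$$
The operator $\mathbf Q$ is self-adjoint in $L^2(\pi)$, and is a contraction in both $L^1(\pi)$ and $L^\infty$. The adjoint of $\hat{\mathbf P}$ is therefore $\hat{\mathbf P}^*f=\mathbf Q(f/\max\{t,1/\kappa\})$. Each of $\hat{\mathbf P}$ and $\hat{\mathbf P}^*$ takes one message step and one local step.

The rows of $\hat{\mathbf P}$ are nonnegative and sum to at most one. Its norm on $L^1(\pi)$, and the norm of its adjoint on $L^\infty$, are at most $\kappa$.

**Training.** Let $\hat{\mathbf z}_v$ be the representations obtained with $\hat{\mathbf P}$ in place of $\mathbf P$. Put $m=|\mathcal V_{tr}\cap U|$, and define
$$\hat{\mathbf w}=\frac1{\lambda m}\sum_{v\in\mathcal V_{tr}\cap U}r_v\hat{\mathbf z}_v,\qquad\beta_v=\frac{r_v\,\mathbb 1\{v\in\mathcal V_{tr}\cap U\}}{\lambda m\pi_v}.$$
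The hypotheses give $m\ge N/\kappa$ and $\pi_v\ge1/(\kappa N)$. Thus $\|\hat{\mathbf w}\|\le1/\lambda$ and $|\beta_v|\le\kappa^2/\lambda$. The quantity $m/N$ is the mean of a bounded signal, and division by it is Lipschitz on $[1/\kappa,1]$.

For SGC, the vector of scores is
$$\hat{\mathbf Z}\hat{\mathbf w}=\hat{\mathbf P}^L\,\mathbf X\mathbf I_T\,\mathbf g[(\hat{\mathbf P}^*)^L\beta].$$
For GPR it is the sum of the analogous terms for $l=0,\dots,L$, divided by $(L+1)^2$. Both take $O(L)$ steps, using Horner's rule in the second case.

Append local signals whose means are
$$\Phi_1=\sum_{v\in U}\pi_v(1-\kappa t_v)_+,\qquad\Phi_2=\sum_{v\in\mathcal V_{tr}\cap U}\pi_v\big|r_v+\ell'(\hat{\mathbf z}_v^\top\hat{\mathbf w},y_v)\big|,$$
$$\hat S_i=\frac1N\sum_{v\in U}f_{i,v}(\hat{\mathbf z}_v^\top\hat{\mathbf w}),\qquad i=1,\dots,J.$$
Here $\Phi_1$ measures the violation of balance, and $\Phi_2$ the violation of optimality. The pipeline has $K=O(L+J)$ steps and $M=O(1/\epsilon')$ actions.

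**Lemma 3.** *If $\sigma b_v\ge1/\epsilon'$ for all $v$, then every configuration satisfies* $|S_i(R)-\hat S_i|\le c(\Phi_1+\Phi_2+\epsilon')$.

**Proof of Lemma 3.** Restrict all matrices to $U$, and put $\eta_v=(1-\kappa t_v)_+$. Row $v$ of $\hat{\mathbf P}$ spreads mass $1-\eta_v$ uniformly over the neighbors of $v$.

If $\eta_v\le1/2$, the degree of $v$ is at least $1/(2\kappa\epsilon')$. The rows of $\mathbf P$ and $\hat{\mathbf P}$ then differ in $\ell_1$ norm by at most $\eta_v+4\kappa\epsilon'$, where the second term accounts for the self-loop. Otherwise, they differ by at most $2\le4\eta_v$. The identity
$$\mathbf P^l-\hat{\mathbf P}^l=\sum_{i<l}\hat{\mathbf P}^i(\mathbf P-\hat{\mathbf P})\mathbf P^{l-1-i}$$
therefore gives, for either model,
$$\sum_{v\in U}\pi_v\|\mathbf z_v-\hat{\mathbf z}_v\|\le4L\kappa^L(\Phi_1+\kappa\epsilon'). \tag{10}$$

Divide the objective in (1) by $m$. Its gradient at $\hat{\mathbf w}$ is
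$$\frac1m\sum_{v\in\mathcal V_{tr}\cap U}\big(\ell'(\mathbf z_v^\top\hat{\mathbf w},y_v)\mathbf z_v+r_v\hat{\mathbf z}_v\big).$$
The derivative $\ell'$ is bounded by one and is $\tfrac14$-Lipschitz, and $1/m\le\kappa^2\pi_v$. The norm of the gradient is thus at most
$$\kappa^2\Big(\Phi_2+\big(1+\tfrac1{4\lambda}\big)\sum_{v\in U}\pi_v\|\mathbf z_v-\hat{\mathbf z}_v\|\Big).$$
By strong convexity, $\|\mathbf w_R-\hat{\mathbf w}\|$ is at most this quantity divided by $\lambda$. Finally,
$$|\mathbf z_v^\top\mathbf w_R-\hat{\mathbf z}_v^\top\hat{\mathbf w}|\le\|\mathbf w_R-\hat{\mathbf w}\|+\|\mathbf z_v-\hat{\mathbf z}_v\|/\lambda.$$
Average this inequality, using (10), $1/N\le\kappa\pi_v$, and the Lipschitz property of $f_{i,v}$. ∎

**Proof of Theorem 2.** A balanced removal is a configuration at scale $1$ with $\Phi_1=0$, once its dual variables are chosen. Let $\mathbf w^\circ$ minimize (1) with $\hat{\mathbf z}_v$ in place of $\mathbf z_v$. Choose $r_v$ by rounding $-\ell'(\hat{\mathbf z}_v^\top\mathbf w^\circ,y_v)$ on the training nodes. Stationarity gives $\|\hat{\mathbf w}-\mathbf w^\circ\|\le\epsilon'/\lambda$, so $\Phi_2\le c\epsilon'$.

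Apply Theorem 1 with tolerance $\epsilon'$. Some listed configuration has $\Phi_1,\Phi_2\le c\epsilon'$, and has every $\hat S_i$ within $c\epsilon'$ of its value for the balanced removal. Since $\gamma b_v\ge\delta^{-2}\ge1/\epsilon'$, Lemma 3 applies to both configurations. Their true statistics differ by at most $c\epsilon'$.

Take $\epsilon'=\epsilon/c$. By (2), the threshold $b_0=q/\delta^3$ is polynomial in $1/\epsilon$. For frozen weights, omit the dual variables and $\Phi_2$, and use feature steps with given vectors. ∎

**Encoding for Remark 2.** Keep the assumptions of Theorem 2 on $\pi$ and the training set. Consider a GNN of fixed depth and width that propagates with $\hat{\mathbf P}$. This operator is exactly mean aggregation on balanced removals. Suppose the activations and loss have Lipschitz derivatives, the initial weights have bounded norm, and the step size and number of gradient steps are fixed.

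By induction on the gradient steps, each first-layer weight column, restricted to $T$, is a linear combination of its initial value and vectors $\mathbf g[\beta]$, where $\beta$ is a backpropagated signal. Its products with the features are therefore sums of feature steps. Every other weight is a linear combination of its initial value and means of products of signals. Forward and backward passes use only local maps, $\hat{\mathbf P}$, and $\hat{\mathbf P}^*$. The same induction bounds every quantity independently of $N$ and $F$. After rescaling, the whole training run is a pipeline.

## C Proof of Theorem 3

**Part (a).** Maximum independent set is APX-hard on cubic graphs [21]. A cubic graph on $n$ vertices has independence number $\alpha\ge n/4$. Hence approximating $\alpha/n$ within some absolute constant is NP-hard. We may discard $K_4$ components and color the remaining graph with $\mathbb Z_3$, using the algorithmic form of Brooks' theorem.

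*The graph.* Orient each edge from color $i$ to color $i+1$. Give each original vertex three private auxiliary neighbors, colored and oriented by the same rule, so that it has three in-neighbors and three out-neighbors. Attach one further auxiliary vertex, of any color, to each new neighbor.

Fix a small constant $\zeta\le1/3$ and an even constant $t\ge\zeta^{-2}$, as large as desired. Replace each vertex by $t$ copies and each edge by a complete bipartite graph. The resulting undirected graph has $N=7nt$ nodes, with degrees $t$, $2t$, and $6t$. The orientation is used only in the analysis.

*The model.* A node of color $i$ has first feature $\chi_v=c_i$, where $(c_0,c_1,c_2)=(-1,0,1)$. Its second feature is an offset $\theta_v$. Its score and decision probability are
$$\hat y_v=(\mathbf P\chi)(v)+\theta_v,\qquad p_v=\min\{1,\max\{0,\hat y_v/\zeta\}\}.$$
Dividing the features by three and rescaling the weights makes this a one-hop GPR model with $\|\mathbf x_v\|\le1$.

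A copy of an original vertex of color $i$ belongs to group $1$ if $c_{i+1}>c_{i-1}$, and then has $\theta_v=\zeta-c_{i+1}$. Otherwise it belongs to group $0$ and has $\theta_v=-c_{i+1}$. Assign the auxiliary nodes so that the groups have equal sizes. Give them offset $-2$ in group $1$ and $2$ in group $0$.

Define the *gain* of a node as $p_v$ in group $1$ and $1-p_v$ in group $0$. Auxiliary nodes always have gain zero. The parity gap is
$$1-\frac2N\sum_v\mathrm{gain}(v).$$
Suppose a copy of an original vertex keeps $a$ incoming and $b$ outgoing edges. Its gain is $1-\Delta/\zeta$, clipped to $[0,1]$, where
$$\Delta=\frac{a\,|c_{i+1}-c_{i-1}|\pm(c_{i+1}-c_i)}{a+b+1}. \tag{11}$$
The sign is positive in group $1$ and negative in group $0$.

*Lower bound on the total gain.* Delete all incoming edges of the copies of a maximum independent set. These copies keep their outgoing edges. Other original copies keep their incoming edges, and auxiliary nodes keep all edges among themselves. Every node therefore keeps at least half of its edges. By (11), the selected copies have $\Delta\le1/t\le\zeta^2$. The total gain is at least $t\alpha(1-\zeta)$.

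*Upper bound on the total gain.* In any feasible subgraph, call a node *active* if its gain is positive. By (11), an active node has $a-2<\zeta(6t+1)$, and hence $a\le7\zeta t$. Since $a+b\ge3t$, it also loses at most $7\zeta t$ outgoing edges.

Consider an original edge whose endpoints have active fractions $\rho$ and $\rho'$. Each edge between active copies is either a kept incoming edge of its head or a deleted outgoing edge of its tail. Therefore
$$\rho\rho'\le7\zeta(\rho+\rho'),\qquad\text{so}\qquad\min\{\rho,\rho'\}\le14\zeta.$$
The original vertices with active fraction above $14\zeta$ form an independent set. The total gain is at most $t(\alpha+14\zeta n)$.

The least parity gap is consequently within $4\zeta$ of $1-2\alpha/(7n)$. Choosing $\zeta$ and $\epsilon_0$ small enough proves (a). ∎

**Part (b).** A two-prover game is a bipartite graph with a constraint on the endpoint labels of each edge. Its value is the largest fraction of constraints satisfied by a labeling. We use [22, Theorem 1.3]: for every $\eta>0$ and arbitrarily large alphabet sizes $M$, it is NP-hard to distinguish value at least $3/4$ from value at most $M^{-1+\eta/2}$.

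Discard isolated vertices, and replace the others by constantly many copies to make the degrees large. This preserves the value, as one sees by choosing a random copy of each vertex.

Let the actions be the labels and let $b_v=d_{\mathcal G}(v)$. Use one message step, equal to the indicator that the edge's constraint is satisfied. The largest outcome at scale $1$ is the value of the game. Every outcome at scale $\gamma$ is at most that value divided by $\gamma$.

In the first case of the promise, the list must contain an outcome of at least $1/2$. In the second case, all listed outcomes are at most $M^{-\eta/2}<1/2$. The list therefore distinguishes the two cases. ∎

## D Proof of Theorem 4

Use the feature list, guesses, and allowed states of Appendix A. Fix a scale-$1$ configuration with $T$ listed, and let $a_v$ be its rounded states. Write $d_v=d_{\mathcal G}(v)$ and $\mathbf P_{\mathcal G}=\mathbf D_{\mathcal G}^{-1}\mathbf A_{\mathcal G}$.

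**Replacing Edge Choices by Node States.** Let $\boldsymbol\Psi_{vu}$ be the vector of values $\psi_j(a_v,a_u)$ over the message steps $j$. For $p\in[0,1]^{\mathcal E}$, put
$$\boldsymbol\theta_v=\frac1{d_v}\sum_{u:\,uv\in\mathcal E}(\mathbb 1\{uv\in H\}-p_{uv})\boldsymbol\Psi_{vu}.$$
Choose $p$ to minimize
$$\sum_v\pi_v\|\boldsymbol\theta_v\|^2+\frac{\delta^2}B\sum_{e\in\mathcal E}p_e^2.$$
Comparison with the indicator of $H$ gives $\sum_v\pi_v\|\boldsymbol\theta_v\|^2\le\delta^2$. The optimality conditions give
$$p_{uv}=\mathrm{clip}_{[0,1]}\Big(\delta^{-2}\big(\boldsymbol\theta_v^\top\boldsymbol\Psi_{vu}+\boldsymbol\theta_u^\top\boldsymbol\Psi_{uv}\big)\Big). \tag{12}$$

The coordinates of $\boldsymbol\theta_v$ lie in $[-1,1]$. Rounding them to multiples of $\delta^3/K$ changes (12) by at most $\delta$. Let the *extended state* $\xi_v$ consist of $a_v$ and the rounded $\boldsymbol\theta_v$. The number $q'$ of extended states is a constant. Formula (12) defines a symmetric function $p(\xi,\xi')$ that does not depend on the configuration.

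For any assignment of extended states, keep each edge independently with probability $p(\xi_v,\xi_u)$. The expected value of message $j$ at $v$ is
$$m_j(v)=\sum_{\xi'}(\mathbf P_{\mathcal G}\mathbf 1_{\xi'})(v)\,p(\xi_v,\xi')\,\psi_j(\xi_v,\xi'), \tag{13}$$
where $\mathbf 1_{\xi'}$ indicates the nodes in extended state $\xi'$. For the assignment just constructed, $\sum_v\pi_v|a_{v,j}-m_j(v)|\le\tau+2\delta$.

**Enumeration.** Put $\tau_0=\delta/q'$, and use $L^2(\pi)$ norms. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf P_{\mathcal G}$ whose eigenvalues exceed $\tau_0$ in absolute value. For each $\xi'$, guess a vector $f_{\xi'}$ from a $(\tau_0/2)$-net of the unit ball in the range of $\boldsymbol\Pi$. This adds a factor $c^r$ to the number of guesses. If $\|f\|\le1$ and $\|\boldsymbol\Pi f-f_{\xi'}\|\le\tau_0$, then
$$\|\mathbf P_{\mathcal G}f-\mathbf P_{\mathcal G}f_{\xi'}\|\le2\tau_0. \tag{14}$$

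Let $\tilde m_j(v,\xi)$ be (13) with $f_{\xi'}$ in place of $\mathbf 1_{\xi'}$ and $\xi$ in place of $\xi_v$. Seek distributions $\mu_v$ on extended states whose state component is allowed. Impose (8) and, for all $\xi'$ and all message steps $j$,
$$\|\boldsymbol\Pi\mu_\cdot(\xi')-f_{\xi'}\|\le\tau_0,\qquad\sum_{v,\xi}\pi_v\mu_v(\xi)\,|a_j(\xi)-\tilde m_j(v,\xi)|\le\tau+4\delta.$$
This is a convex program of polynomial size. By (14), the point masses at the extended states above are feasible for some guess. They satisfy these constraints with slack, so polynomial-time approximate solution suffices.

**Rounding.** Draw extended states independently from a feasible solution. Independence gives
$$\mathbb E\|\mathbf P_{\mathcal G}(\mathbf 1_{\xi'}-\mu_\cdot(\xi'))\|^2\le1/\min_vd_v\le\tau_0^2.$$
Together with (14), this bounds the expected $L^1(\pi)$ distance between $m_j(v)$ and $\tilde m_j(v,\xi_v)$ by $3q'\tau_0=3\delta$. Sampling the edges adds at most $\delta$. The expected message defects are therefore at most $\tau+8\delta\le11\Lambda\delta$. The degree bounds at scale $1$ hold automatically.

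The other defects are bounded as in Step 6 of Appendix A. The expected distance from the guessed outcome is at most $12\Theta\delta$. Repeat until the distance is at most $24\Theta\delta$. Including the errors from feature selection and discretization, the total error is at most $26\Theta\delta\le\epsilon$. ∎
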